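\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Cov}{Cov}

\title{The Optimal Growth of Wealth in Sequential\\ Independence Testing for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential tests of independence between two stationary streams whose serial dependence is restricted only by known bounds on their $\beta$-mixing coefficients. For i.i.d.\ data, betting strategies accumulate wealth exponentially fast. We show that geometric mixing does not permit this, and we find the exact rate. If the coefficients are bounded by $Ae^{-c_Xk}$ and $Ae^{-c_Yk}$, then no valid strategy has log-wealth above $(1+o(1))(c_X+c_Y)\,n/\log_2 n$ on any data. A single strategy attains this value against every stationary ergodic alternative. Thus the optimal sample size at level $\alpha\to0$ is asymptotic to $\log(1/\alpha)\log_2\log(1/\alpha)/(c_X+c_Y)$, whatever the strength of the dependence. We also find the exact constant for stretched exponential mixing and the exact exponent for polynomial mixing. For arbitrary mixing rates, a harmonic mean gives the order of the optimal log-wealth against i.i.d.\ alternatives, and tells exactly when exponential growth is possible. The impossibility results come from a construction that turns submodular functions into rapidly mixing processes which reproduce a prescribed data sequence with unexpectedly high probability.
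\end{abstract}

\tableofcontents

\section{Introduction}

We consider the problem of deciding, while data arrive, whether two streams $(X_t)$ and $(Y_t)$ are independent. For i.i.d.\ observations, testing by betting~\cite{shafer} has produced effective nonparametric procedures~\cite{shekhar,skit,henzi}. In particular, Podkopaev and Ramdas~\cite{pr} train a classifier to tell observed pairs from pairs with swapped $Y$-components. Their wealth grows exponentially once the classifier beats chance, so the sample size needed at level $\alpha$ is of order $\log(1/\alpha)$. Optimal exponents in i.i.d.\ models are the subject of~\cite{ram,ramdas}. The test of~\cite{pr} also tolerates certain drifts of the marginal distributions, provided that observations are independent over time.

Most streams are autocorrelated, and autocorrelation produces spurious evidence of dependence~\cite{yule}. Nonparametric tests for time series are usually calibrated asymptotically~\cite{chwialkowski,shen}. The shift test of Harris~\cite{harris} is valid at a fixed sample size $n$ under stationarity alone, but its p-values cannot fall below order $1/n$. Ryabko~\cite{ryabko} showed that ergodicity alone does not allow a test that is consistent against all alternatives. The usual remedy is to assume a mixing rate and apply a concentration inequality. Under geometric mixing, independent blocks~\cite{yu} give log-evidence of order $\sqrt n$, and the inequality of Merlev\`ede, Peligrad and Rio~\cite{mpr09} gives order $n/(\log n\log\log n)$. We know of no earlier result that says whether exponential growth can be restored, or what the best possible growth is. This paper answers both questions.

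\paragraph{Problem Setup.} The streams take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. They are indexed by $\mathbb Z$ and observed from time one. We write $[n]=\{1,\dots,n\}$ and $x_{s:t}=(x_s,\dots,x_t)$. The total variation (TV) distance is the largest difference between the probabilities of an event. For a stationary process $X$ and $k\ge1$, the coefficient $\beta_X(k)$ is the TV distance between the law of $((X_t)_{t\le0},(X_t)_{t\ge k})$ and the product of its two marginals. An \emph{envelope} is a nonincreasing function $b:\{0,1,\dots\}\to(0,1]$ with $b(0)=1$.

\begin{definition}[Sequential independence testing under mixing]
Given envelopes $b_X$ and $b_Y$, we wish to test
\begin{align*}
H_0:&\ X\text{ and }Y\text{ are independent and stationary, with }\beta_X\le b_X\text{ and }\beta_Y\le b_Y,\\
H_1:&\ ((X_t,Y_t))_t\text{ is stationary and ergodic, and }X\text{ and }Y\text{ are not independent.}
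\end{align*}
A level-$\alpha$ test is a possibly randomized stopping time $\tau\ge1$ with $\Prob(\tau<\infty)\le\alpha$ for every law in $H_0$.
\end{definition}

\paragraph{Testing by Betting under Serial Dependence.} We use the broadest standard notion of wealth. An \emph{e-process} is a sequence of nonnegative statistics $\K_n=\K_n(X_{1:n},Y_{1:n})$ such that $\E\K_\tau\le1$ for every law in $H_0$ and every bounded stopping time $\tau$. Nonnegative martingales that start at one are examples. Rejecting as soon as $\K_n\ge1/\alpha$ gives a level-$\alpha$ test. Our upper bounds on wealth use only that $\E\K_n\le1$ for each fixed $n$, so they also cover strategies that bet on pairs or minibatches.

\paragraph{Contributions.} In Section~\ref{sec:geo} we find the optimal log-wealth and stopping time, with their leading constants, under geometric and stretched exponential mixing. In the geometric case,
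\[
\log\K_n\sim\frac{(c_X+c_Y)\,n}{\log_2n},\qquad
\tau\sim\frac{\log(1/\alpha)\,\log_2\log(1/\alpha)}{c_X+c_Y},
\]
for every law in $H_1$ (Theorem~\ref{thm:main}). In Section~\ref{sec:general} we treat all envelopes up to constant factors in the log-wealth (Theorem~\ref{thm:general}). We also show that envelopes $k^{-\gamma_X}$ and $k^{-\gamma_Y}$ call for a sample size of order $\alpha^{-1/(1+\gamma_X+\gamma_Y)}$ (Theorem~\ref{thm:poly}).

The analysis of our tests uses blocking along a Cantor set, an idea taken from~\cite{mpr09,mpr11} and related to the subadditivity argument of Bryc and Dembo~\cite{bryc}. The main novelty is the converse, which shows that this blocking loses nothing to first order.

\section{Independence Testing under Geometric Mixing}\label{sec:geo}

In this section,
\[
b_X(k)=1\wedge Ae^{-c_Xk^\theta},\qquad b_Y(k)=1\wedge Ae^{-c_Yk^\theta},
\]
where $A\ge1$, $\theta\in(0,1]$, $c_X,c_Y\ge0$ and $c:=c_X+c_Y>0$. Geometric mixing is the case $\theta=1$. For $n\ge2$ and $u>0$, put $T(u)=(u/c)^{1/\theta}$ and
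\begin{equation}\label{eq:rates}
\Lambda(n)=\begin{cases}c\,n/\log_2n,&\theta=1,\\ c\,(1-2^{1-1/\theta})^\theta\,n^\theta,&\theta<1,\end{cases}
\qquad
M(u)=\begin{cases}T(u)\log_2u,&\theta=1,\\ T(u)/(1-2^{1-1/\theta}),&\theta<1.\end{cases}
\end{equation}
The function $M$ is convex, $M(u)/u$ is strictly increasing, $M(\Lambda(n))\sim n$, and
\begin{equation}\label{eq:recursion}
M(u)=2M(u/2)+T(u).
\end{equation}
This recursion explains the rates. One way to earn log-wealth $u$ is to earn $u/2$ twice, with a pause in between that reduces the dependence between the two periods to $e^{-u}$. The pause has length about $T(u)$. We first show that there is no faster way.

\begin{definition}[Imitation cost]
For an envelope $b$, let $\Gamma_b(n)$ be the infimum of $-\log\Prob(\xi_1=1,\dots,\xi_n=n)$ over stationary processes $\xi$ with values in $\{0,\dots,n\}$ and $\beta_\xi\le b$.
\end{definition}

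Relabeling the values of $\xi$ gives a process that imitates any prescribed sequence. This yields a ceiling on wealth. All proofs for this section are in Appendix~\ref{app:geo}.

\begin{proposition}\label{prop:ceiling}
Let $b_X,b_Y$ be any envelopes and let $\Gamma=\Gamma_{b_X}(n)+\Gamma_{b_Y}(n)$. Every e-process satisfies $\log\K_n\le\Gamma$ on every data sequence. Every level-$\alpha$ test satisfies $\Prob(\tau\le n)\le\alpha e^\Gamma$ under every law of the data.
\end{proposition}

\begin{theorem}\label{thm:imitation}
If $b(k)=e^{-ck^\theta}$ with $c>0$ and $\theta\in(0,1]$, then $\Gamma_b(n)\le(1+o(1))\Lambda(n)$.
\end{theorem}

The obvious imitator occasionally emits the whole sequence at once. This creates dependence at distance $n$, so it costs about $cn^\theta$. Instead, we construct a random set $F\subseteq[n]$ of imitated positions with
\[
\Prob(S\subseteq F)=p^{r(S)}\qquad\text{for all }S\subseteq[n].
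\]
Here $r(S)$ is the least price of a cover of $S$ by intervals, and the price of an interval is a concave function of its length. Bridging a gap pays off only if long stretches on both sides must be covered. Hence $\Prob(S\subseteq F)$ factorizes \emph{exactly} across a gap, unless it is already very small. When $r$ is the rank function of a linear code over a field of size $1/p$, the set $F$ is the zero set of a random codeword, a classical object~\cite{crapo,greene}.

\begin{remark}
For centered variables bounded by one with geometric strong mixing, \cite[Theorem 1]{mpr09} bounds the probability that a sum of $n$ terms exceeds $x$ by $\exp(-Cx^2/(n+x\log n\log\log n))$. The process built for Theorem~\ref{thm:imitation} has $\Prob(\xi_t\ne0)\le1/n$. Yet, for $\theta=1$, the sum $\sum_{t\le n}\ind{\xi_t\neq0}$ equals $n$ with probability at least $\exp(-(1+o(1))cn/\log_2n)$. Since $\beta$-mixing coefficients dominate strong mixing coefficients, the factor $\log n\log\log n$ cannot be replaced by $o(\log n)$.
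\end{remark}

\paragraph{Oracle Test.} Suppose that we are given scores $f:\mathcal X^w\to[0,1]$ and $g:\mathcal Y^w\to[0,1]$, and a number $\varepsilon>0$, such that under the alternative
\begin{equation}\label{eq:edge}
\Cov\big(f(X_{1:w}),g(Y_{1:w})\big)>\varepsilon.
\end{equation}
For instance, $g$ may be the indicator of an event and $f$ a prediction of it. For a length $\ell$, form the vectors
\begin{equation}\label{eq:windows}
U_t=\big(f(X_{s:s+w-1})\big)_{s=t}^{t+\ell-1},\qquad V_t=\big(g(Y_{s:s+w-1})\big)_{s=t}^{t+\ell-1}.
\end{equation}
They depend on a window of $L=\ell+w-1$ consecutive times. For $u,v\in[0,1]^\ell$, let $\cov(u,v)=\ell^{-1}\sum_i(u_i-\bar u)(v_i-\bar v)$. We call $t$ a \emph{hit} if $\cov(U_t,V_t)\ge\varepsilon$. Fix $\delta\in(0,1/4)$, take $\ell=\lceil\sqrt{\log n}\,\rceil$, and bet on the event
\[
D_n=\big\{\text{all but at most }\delta^2n\text{ of the times }t\in[n-L+1]\text{ are hits}\big\}.
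\]

\begin{proposition}\label{prop:oracle}
For any $f,g,\varepsilon,\delta$ as above:
\begin{enumerate}
\item Under $H_0$, we have $\Prob(D_n)\le e^{-(1-4\delta)\Lambda(n)}$ for all $n\ge n_0$, where $n_0$ depends only on $w,\varepsilon,\delta$ and the envelopes.
\item Under $H_1$ and~\eqref{eq:edge}, almost surely $D_n$ holds for all large $n$.
\end{enumerate}
\end{proposition}

Counting local hits matters here. A null process can inflate the overall covariance by imitating dependence on a small part of the sample. To produce $D_n$, it must do so almost throughout. This is why $\varepsilon$ is absent from the exponent.

\paragraph{Universal Test.} For each $w$, fix countable algebras that generate the Borel sets of $\mathcal X^w$ and $\mathcal Y^w$. Enumerate by $i\ge1$ all tuples $(w,f,g,\varepsilon,\delta)$ in which $f,g$ are indicators of sets in these algebras, and $\varepsilon>0$ and $\delta\in(0,1/4)$ are rational. Let $D_{i,n}$, $\delta_i$ and $n_i\ge2$ be the event, tolerance and threshold of Proposition~\ref{prop:oracle} for the $i$-th tuple. Define
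\[
\K^\star_n=\sum_{i=1}^n2^{-i}\sum_{m=n_i}^n\frac{e^{(1-4\delta_i)\Lambda(m)}}{m(m+1)}\,\mathbf 1_{D_{i,m}},
\qquad \tau_\alpha^\star=\inf\{n:\K_n^\star\ge1/\alpha\}.
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
For the envelopes of this section:
\begin{enumerate}
\item $\K^\star$ is an e-process, so $\Prob(\tau^\star_\alpha<\infty)\le\alpha$ under $H_0$.
\item Under every law in $H_1$, almost surely,
\[
\lim_{n\to\infty}\frac{\log\K_n^\star}{\Lambda(n)}=1,\qquad
\lim_{\alpha\to0}\frac{\tau^\star_\alpha}{M(\log(1/\alpha))}=1.
\]
\item Both limits are optimal. Every e-process has $\log\K_n\le(1+o(1))\Lambda(n)$, uniformly over data sequences. For any level-$\alpha$ tests $\tau_\alpha$ and any $\rho\in(0,1)$, we have $\Prob\big(\tau_\alpha\le\rho M(\log(1/\alpha))\big)\to0$ as $\alpha\to0$, uniformly over laws of the data.
\end{enumerate}
\end{theorem}

In particular, a strategy whose wealth grows exponentially on even one data sequence is invalid under geometric mixing. No choice of classifier, betting fractions or thinning can change this.

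\begin{remark}
The list of scores may be enlarged by any countable family, such as neural networks with finite-precision weights. Dropping terms only decreases $\K^\star$, so an analyst may evaluate just the scores suggested by the data and keep the level. Also, if $c_X=0$, the proof of validity does not use the stationarity of $X$. With binary $Y$, Theorem~\ref{thm:main} then covers a version of the labeled two-sample stream of~\cite{pr} in which labels are serially dependent with unknown proportions, and features may drift arbitrarily under the null.
\end{remark}

\section{Independence Testing under General Mixing Rates}\label{sec:general}

\paragraph{Arbitrary Envelopes.} For $n\ge2$, define the harmonic mean $H_b$ and the rate $G$ by
\[
H_b(n)=\bigg(\frac1n\sum_{k=0}^{n-1}\frac1{\log(n/b(k))}\bigg)^{-1},\qquad
G(n)=n\wedge\big(H_{b_X}(n)+H_{b_Y}(n)\big).
\]
An \emph{i.i.d.\ alternative} is a law under which the pairs $(X_t,Y_t)$ are i.i.d.\ and $X_1,Y_1$ are dependent. These are the alternatives of~\cite{pr}, so the next result measures the price of protection against serial dependence in their setting. It needs no regularity of the envelopes. Proofs for this section are in Appendix~\ref{app:general}.

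\begin{theorem}\label{thm:general}
For any envelopes $b_X$ and $b_Y$:
\begin{enumerate}
\item There is an absolute constant $C$ such that every e-process has $\log\K_n\le C(H_{b_X}(n)+H_{b_Y}(n))$ for all $n\ge2$ and all data. Under an i.i.d.\ alternative with finite mutual information, $\limsup_n\log\K_n/G(n)<\infty$ almost surely.
\item There is an e-process with $\liminf_n\log\K_n/G(n)>0$ almost surely under every i.i.d.\ alternative.
\end{enumerate}
Consequently, exponential growth against an i.i.d.\ alternative is possible if and only if
\[
\sup_{n\ge2}\ \min_{b\in\{b_X,b_Y\}}\ \sum_{k=0}^{n-1}\frac1{\log(n/b(k))}<\infty.
\]
\end{theorem}

\begin{example}
Let $b_X(k)=b_Y(k)=\exp(-k\log^a(k+e))$. The optimal log-wealth has order $n/(\log n)^{1-a}$ for $0\le a<1$, order $n/\log\log n$ for $a=1$, and order $n$ for $a>1$. The last range agrees with the sufficient condition of~\cite{bryc} for a large deviation principle.
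\end{example}

\paragraph{Polynomial Envelopes.} For polynomial envelopes, $G(n)$ has order $\log n$. The hidden constant then determines the exponent of the sample size, so a finer argument is needed.

\begin{theorem}\label{thm:poly}
Let $b_X(k)=1\wedge Ak^{-\gamma_X}$ and $b_Y(k)=1\wedge Ak^{-\gamma_Y}$ for $k\ge1$, where $A\ge1$ and $\gamma_X,\gamma_Y\ge0$. Put $\gamma=1+\gamma_X+\gamma_Y$.
\begin{enumerate}
\item Every level-$\alpha$ test has $\Prob(\tau\le n)\le128\,\alpha(2n)^\gamma$ under every stationary law.
\item There are level-$\alpha$ tests $\tau_\alpha$ such that $\E\tau_\alpha\le C_P\,\alpha^{-1/\gamma}$ under each i.i.d.\ alternative $P$, where $C_P$ does not depend on $\alpha$.
\end{enumerate}
\end{theorem}

Each stream contributes its own exponent, as in the Fuk--Nagaev inequalities for a single series~\cite{rio}. The additional unit reflects that two independent imitators must also be synchronized. For $\gamma_X=\gamma_Y=0$, the theorem shows that the $1/n$ resolution of the shift test~\cite{harris} cannot be improved in order.

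\section{Conclusion}

Exponential growth of wealth requires more than geometric mixing. In the range covered by Theorem~\ref{thm:main}, the first-order growth is set entirely by the mixing rates allowed under the null, and one test attains it against all ergodic alternatives.

These results have limits. They are asymptotic for a fixed alternative: for i.i.d.\ pairs with mutual information $I$, the ceiling $cn/\log_2n$ falls below the familiar bound $nI$ only when $\log_2n>c/I$. The tests of Section~\ref{sec:general} are valid for all of $H_0$, but we prove their power only against i.i.d.\ alternatives. Finally, the least favorable nulls are specially constructed, and stronger notions of mixing that give exponential concentration~\cite{samson} exclude them. A description that is uniform over weak alternatives remains open.

\begin{thebibliography}{99}
\bibitem{bryc} W.~Bryc and A.~Dembo. Large deviations and strong mixing. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 1996.
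\bibitem{chwialkowski} K.~Chwialkowski and A.~Gretton. A kernel independence test for random processes. \emph{ICML}, 2014.
\bibitem{crapo} H.~Crapo and G.-C.~Rota. \emph{On the Foundations of Combinatorial Theory: Combinatorial Geometries}. MIT Press, 1970.
\bibitem{edmonds} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem{greene} C.~Greene. Weight enumeration and the geometry of linear codes. \emph{Stud. Appl. Math.}, 1976.
\bibitem{harris} K.~D.~Harris. A shift test for independence in generic time series. arXiv:2012.06862, 2020.
\bibitem{henzi} A.~Henzi and M.~Law. A rank-based sequential test of independence. \emph{Biometrika}, 2024.
\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{mpr09} F.~Merlev\`ede, M.~Peligrad and E.~Rio. Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, 2009.
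\bibitem{mpr11} F.~Merlev\`ede, M.~Peligrad and E.~Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields}, 2011.
\bibitem{skit} A.~Podkopaev, P.~Bl\"obaum, S.~P.~Kasiviswanathan and A.~Ramdas. Sequential kernelized independence testing. \emph{ICML}, 2023.
\bibitem{pr} A.~Podkopaev and A.~Ramdas. Sequential predictive two-sample and independence testing. arXiv:2305.00143, 2023.
\bibitem{ram} A.~Ram and A.~Ramdas. The optimal betting wealth growth rate. arXiv:2604.25280, 2026.
\bibitem{ramdas} A.~Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.
\bibitem{rio} E.~Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem{ryabko} D.~Ryabko. Independence clustering (without a matrix). arXiv:1703.06700, 2017.
\bibitem{samson} P.-M.~Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.}, 2000.
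\bibitem{shafer} G.~Shafer. Testing by betting: a strategy for statistical and scientific communication. \emph{J. R. Stat. Soc. A}, 2021.
\bibitem{shekhar} S.~Shekhar and A.~Ramdas. Nonparametric two-sample testing by betting. \emph{IEEE Trans. Inform. Theory}, 2024.
\bibitem{shen} C.~Shen, J.~Chung, R.~Mehta, T.~Xu and J.~T.~Vogelstein. Independence testing for temporal data. \emph{TMLR}, 2024.
\bibitem{yu} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.}, 1994.
\bibitem{yule} G.~U.~Yule. Why do we sometimes get nonsense-correlations between time-series? \emph{J. R. Stat. Soc.}, 1926.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Auxiliary Results}

We use the following standard facts.
\begin{itemize}
\item TV distance does not increase under measurable maps and is subadditive over product measures.
\item For probability measures $\mu,\mu^*$, we have $\mu\le\mu^*+\mu'$, where $\mu'=(\mu-\mu^*)_+$ has mass equal to their TV distance.
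\item The joint law of $q$ segments of a stationary process $X$, at mutual distances at least $k$, is within $(q-1)\beta_X(k)$ of the product of their laws.
\item A function of $m$ independent variables that changes by at most $a$ when one variable changes exceeds its mean by $x>0$ with probability at most $\exp(-2x^2/(ma^2))$~\cite{mcdiarmid}.
\end{itemize}

\subsection{Supporting Lemmas}

For a random set $F\subseteq[n]$ and $k\ge1$, let $\zeta_F(k)$ be the maximum, over integers $a$, of the TV distance between the law of $(F\cap[1,a],\,F\cap[a+k,n])$ and the product of its marginals. Note that $\zeta_F(k)=0$ for $k\ge n$.

\begin{lemma}\label{lem:stationary}
If $\Prob(F\ne\emptyset)\le1/(4n)$, there is a stationary process $\xi$ with values in $\{0,\dots,n\}$ such that
\[
\beta_\xi(k)\le n\zeta_F(k),\qquad \Prob(\xi_0\ne0)\le\E|F|,\qquad
\Prob(\xi_1=1,\dots,\xi_n=n)\ge\tfrac12\Prob(F=[n]).
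\]
\end{lemma}

\begin{proof}
Let $(F_s)_{s\in\mathbb Z}$ be independent copies of $F$. Let $\xi_t$ be the least $i\in[n]$ with $i\in F_{t-i}$, or zero if there is none. This process is stationary, and the second claim is a union bound.

The past $(\xi_t)_{t\le0}$ is a function of the sets $F_s\cap[1,-s]$. The future $(\xi_t)_{t\ge k}$ is a function of the sets $F_s\cap[k-s,n]$. Both ranges are nonempty for fewer than $n$ values of $s$, which gives the first claim.

Finally, $\xi_t=t$ for all $t\in[n]$ if $F_0=[n]$ and $F_s=\emptyset$ for $0<|s|<n$. The latter condition is independent of $F_0$ and has probability at least $1/2$.
\end{proof}

Call an integer-valued function $r$ on the subsets of $[n]$ a \emph{rank function} if it is nondecreasing, vanishes exactly at $\emptyset$, and is submodular:
\[
r(S\cup S')+r(S\cap S')\le r(S)+r(S').
\]
A pair of nonempty sets $(S,S')$ is \emph{$k$-linked} if $\min S'-\max S\ge k$ and $r(S\cup S')<r(S)+r(S')$. Let $R(k)\ge1$ be the least value of $r(S\cup S')$ over $k$-linked pairs, with $R(k)=\infty$ if there are none.

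\begin{lemma}\label{lem:rank}
Let $n\ge2$, let $r$ be a rank function on $[n]$, and let $0<p\le n^{-4}$. There is a stationary process $\xi$ with values in $\{0,\dots,n\}$ such that
\[
\beta_\xi(k)\le(n^3p)^{R(k)},\qquad \Prob(\xi_0\ne0)\le np,\qquad
\Prob(\xi_1=1,\dots,\xi_n=n)\ge\tfrac12p^{r([n])}.
\]
\end{lemma}

\begin{proof}
Write $S+i=S\cup\{i\}$. Call $S$ \emph{closed} if $r(S+i)>r(S)$ for all $i\notin S$. By submodularity and monotonicity,
\begin{equation}\label{eq:closure}
r(S+i)=r(S)\quad\Longrightarrow\quad r(S'+i)=r(S')\ \text{ for all }S'\supseteq S.
\end{equation}

\textbf{Step 1: there is a random set $F$ with $\Prob(S\subseteq F)=p^{r(S)}$ for all $S$.} Define
\[
\pi(S)=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}p^{r(S')}.
\]
By M\"obius inversion, $\sum_{S'\supseteq S}\pi(S')=p^{r(S)}$. In particular $\pi$ has total mass one. We show that $\pi(S)\ge0$ by downward induction on $|S|$. If $S$ is not closed, the terms defining $\pi(S)$ cancel in pairs by~\eqref{eq:closure}, so $\pi(S)=0$. If $S$ is closed, the induction hypothesis and the integrality of $r$ give
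\[
\pi(S)=p^{r(S)}-\sum_{S'\supsetneq S}\pi(S')\ge p^{r(S)}-\sum_{i\notin S}p^{r(S+i)}\ge p^{r(S)}(1-np)\ge0.
\]
Let $F$ have law $\pi$.

\textbf{Step 2: $\zeta_F(k)\le(2np)^{R}$, where $R=R(k)$.} Fix $a\in[n-k]$. Let $E_1=[1,a]$, $E_2=[a+k,n]$ and $E=E_1\cup E_2$. In this step all sets are subsets of $E$, closedness is relative to $E$, and $F$ stands for $F\cap E$. Let $F'$ be the union of independent copies of $F\cap E_1$ and $F\cap E_2$. Then
\[
\Prob(S\subseteq F')=p^{r'(S)},\qquad r'(S):=r(S\cap E_1)+r(S\cap E_2)\ge r(S),
\]
and $r'(S)=r(S)$ whenever $r(S)<R$. If $R=\infty$, the laws of $F$ and $F'$ agree, so assume $R<\infty$. We claim that for disjoint sets $S$ and $Q$,
\begin{equation}\label{eq:cylinder}
\big|\Prob(S\subseteq F,\,Q\cap F=\emptyset)-\Prob(S\subseteq F',\,Q\cap F'=\emptyset)\big|\le n^{(R-r(S))_+}p^R.
\end{equation}
We use downward induction on $r(S)$. If $r(S)\ge R$, both probabilities lie in $[0,p^R]$. If $r(S)<R$ and some $i\in Q$ has $r(S+i)=r(S)$, then also $r'(S+i)=r'(S)$, and both probabilities vanish. In the remaining case, split according to the least element of $Q\cap F$:
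\[
\Prob(S\subseteq F,\,Q\cap F=\emptyset)=p^{r(S)}-\sum_{i\in Q}\Prob\big(S+i\subseteq F,\ Q\cap[1,i-1]\cap F=\emptyset\big).
\]
The same identity holds for $F'$, with the same first term. There are at most $n$ summands, and each has $r(S+i)\ge r(S)+1$. This proves~\eqref{eq:cylinder}.

The set $F$ is almost surely closed. A closed set of rank $d$ contains a set $S$ of rank $d$ with $|S|\le d$, found by adding elements that raise the rank. By~\eqref{eq:closure}, it equals $\{i:r(S+i)=r(S)\}$. So there are at most $n^d$ closed sets of rank $d$. Similarly, if $r(F)\ge R$, then $F$ contains a set of at most $R$ elements with rank at least $R$. Hence $\Prob(r(F)\ge R)\le(np)^R$. Applying~\eqref{eq:cylinder} with $Q=E\setminus S$, we bound the TV distance by
\[
\sum_S\big(\Prob(F=S)-\Prob(F'=S)\big)_+\le\sum_{d=0}^{R-1}n^d\,n^{R-d}p^R+(np)^R\le(2np)^R.
\]

\textbf{Step 3.} We have $\Prob(F\ne\emptyset)\le\E|F|\le np\le1/(4n)$ and $n(2np)^R\le(n^3p)^R$. Lemma~\ref{lem:stationary} completes the proof.
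\end{proof}

The last lemma bounds probabilities under the null. Given a measurable set $\calR\subseteq\mathcal X^L\times\mathcal Y^L$, call $t$ an \emph{$\calR$-time} if $(X_{t:t+L-1},Y_{t:t+L-1})\in\calR$.

\begin{lemma}\label{lem:cantor}
Fix a law in $H_0$. Let $\eta_X,\eta_Y\in(0,1]$ and $\eta=\eta_X\eta_Y$ satisfy
\[
\sup_y\Prob((X_{1:L},y)\in\calR)\le\eta_X,\qquad
\sup_x\Prob((x,Y_{1:L})\in\calR)\le\eta_Y,\qquad
\Prob((X_{1:L},Y_{1:L})\in\calR)\le\eta.
\]
Let $\delta\in(0,1/2)$ and $J\ge0$. Suppose that integers $d_1,\dots,d_J\ge0$ satisfy
\[
b_X(d_j)\le\eta_X^{2^j},\qquad b_Y(d_j)\le\eta_Y^{2^j},\qquad
m_J:=2^JL+\sum_{j=1}^J2^{J-j}d_j\le(1-\delta)n.
\]
Then the probability that all but at most $\delta^2n$ of the times in $[n-L+1]$ are $\calR$-times is at most $2(8\eta^{1-2\delta})^{2^J}$.
\end{lemma}

\begin{proof}
Let $m_0=L$ and $C_0=\{0\}$. Define $m_j=2m_{j-1}+d_j$ and $C_j=C_{j-1}\cup(C_{j-1}+m_{j-1}+d_j)$. The $2^j$ windows that start in $C_j$ lie in $[0,m_j-1]$. The two halves of this family are more than $d_j$ apart.

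For a subset $S$ of a translate of $C_j$, consider the event that all elements of $S$ are $\calR$-times. Let $q(S)$ be its probability. Let $q_X(S)$ be the supremum, over fixed paths of $Y$, of its probability with respect to $X$, and define $q_Y(S)$ symmetrically. With $z_j=2^{2^j-1}$, we claim that
\[
q_X(S)\le z_j\eta_X^{|S|},\qquad q_Y(S)\le z_j\eta_Y^{|S|},\qquad q(S)\le z_j^2\eta^{|S|}.
\]
For $j=0$ this is the hypothesis. For $j\ge1$, let $S_1,S_2$ be the parts of $S$ in the two halves. The law of $X$ on the two halves is at most the product of its marginals plus a measure of mass at most $b_X(d_j)\le\eta_X^{|S|}$. The same holds for $Y$. Since $X$ and $Y$ are independent,
\begin{align*}
q_X(S)&\le q_X(S_1)q_X(S_2)+\eta_X^{|S|}\le(z_{j-1}^2+1)\eta_X^{|S|},\\
q(S)&\le q(S_1)q(S_2)+\eta_X^{|S|}q_Y(S_1)q_Y(S_2)+\eta_Y^{|S|}q_X(S_1)q_X(S_2)+\eta^{|S|}
\le(z_{j-1}^2+1)^2\eta^{|S|},
\end{align*}
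and $q_Y$ is treated like $q_X$. As $z_{j-1}^2+1\le z_j$, the claim follows.

Call a translate $s+C_J$ good if at least $(1-2\delta)2^J$ of its elements are $\calR$-times. A union bound over its subsets shows that this has probability at most $(8\eta^{1-2\delta})^{2^J}$. Consider the $Q=n-m_J+1\ge\delta n$ translates with $s\in[Q]$. On the event in the lemma, they contain at most $2^J\delta^2n\le\delta2^JQ$ elements that are not $\calR$-times, counted with multiplicity. So at least half of them are good. Markov's inequality for the number of good translates gives the result.
\end{proof}

If $\eta_X=1$, the bound $q(S)\le q_Y(S)$ suffices in this proof, and $X$ need not be stationary.

\subsection{Proofs for Section~\ref{sec:geo}}\label{app:geo}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
Fix data $(x_{1:n},y_{1:n})$ and put $x_0=x_1$, $y_0=y_1$. Take independent processes $\xi$ and $\xi'$ that are admissible in the definitions of $\Gamma_{b_X}(n)$ and $\Gamma_{b_Y}(n)$. Then $X_t=x_{\xi_t}$ and $Y_t=y_{\xi'_t}$ define a law in $H_0$. Hence the supremum over $H_0$ of the probability of the given data is at least $e^{-\Gamma}$. It follows that $\K_n(x_{1:n},y_{1:n})\le e^\Gamma$. Likewise, the conditional probability of $\{\tau\le n\}$ given these data is at most $\alpha e^\Gamma$.
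\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imitation}]
We construct processes with $\beta_\xi(k)\le\exp(-(1-o(1))ck^\theta)$, uniformly in $k\ge1$, and with cost at most $(1+o(1))\Lambda(n)$. This suffices: apply the construction with a constant $c'>c$ in place of $c$, and then let $c'\downarrow c$. Throughout, $n$ is large, and implied constants depend only on $c$ and $\theta$.

\textbf{Step 1: prices.} Put
\[
\lambda=\log^2n,\qquad p=e^{-\lambda},\qquad h=\lceil n^{1-\theta}\log^5n\rceil,\qquad N=\lceil n/h\rceil,\qquad u_0=c(h\log n)^\theta.
\]
Let $M_0(u)=M(u)-uM(u_0)/u_0$. This function is convex, nonpositive on $(0,u_0]$, and strictly increasing from zero on $[u_0,\infty)$. It satisfies $M_0\le M$, $M_0'\le M'$ and the recursion~\eqref{eq:recursion}. Let $\varphi:[0,\infty)\to[u_0,\infty)$ be its increasing concave inverse.

For $\theta=1$ we have $\log u_0=o(\log n)$, and for $\theta<1$ we have $u_0=o(n^\theta)$. In both cases $M_0(u)\sim M(u)$ for $u$ of order $\Lambda(n)$. Since $Nh\sim n$, we obtain
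\begin{equation}\label{eq:cost}
\varphi(Nh)\sim\Lambda(n),\qquad \lambda N=o(\Lambda(n)).
\end{equation}
Define integer prices by $\psi(0)=0$, $\psi(1)=\lceil\varphi(h)/\lambda\rceil$ and
\[
\psi(m)-\psi(m-1)=\big\lceil\big(\varphi(mh)-\varphi((m-1)h)\big)/\lambda\big\rceil,\qquad m\ge2.
\]
The increments are positive and nonincreasing, so $\psi$ is concave. Moreover,
\begin{equation}\label{eq:rounding}
\varphi(mh)\le\lambda\psi(m)\le\varphi(mh)+\lambda m,\qquad m\ge1.
\end{equation}

\textbf{Step 2: the rank function.} Divide $[Nh]$ into $N$ consecutive cells of length $h$. An \emph{interval} is a union of $m\ge1$ consecutive cells, and its price is $\psi(m)$. For $S\subseteq[n]$, let $r(S)$ be the least total price of a family of intervals covering $S$.

Only submodularity needs checking, and we use the classical uncrossing argument (compare~\cite{edmonds}). Pool optimal covers of $S$ and $S'$ into one multiset. While two of its intervals intersect without being nested, replace them by their union and intersection. This preserves the number of times each point is covered. By concavity, it does not raise the total price. It increases the sum of squared lengths, so the procedure ends. At that stage, one copy of each maximal interval gives a disjoint cover of $S\cup S'$. The remaining intervals cover $S\cap S'$, whose points are covered at least twice. Thus $r$ is a rank function.

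\textbf{Step 3: linked pairs are expensive.} We show that
\begin{equation}\label{eq:linked}
\lambda R(k)\ge\big(1-O(1/\log n)\big)ck^\theta\qquad\text{for all }k\ge1.
\end{equation}
Let $(S,S')$ be $k$-linked. If $k\le h\log n$, then $\lambda r(S\cup S')\ge\lambda\psi(1)\ge u_0\ge ck^\theta$.

Otherwise, let $d\ge k/h-2$ be the number of cells strictly between the last cell meeting $S$ and the first cell meeting $S'$. An optimal cover of $S\cup S'$ must contain an interval of $m=a+d+a'$ cells, with $a,a'\ge1$ cells on the two sides of this gap, such that $\psi(m)<\psi(a)+\psi(a')$. If it did not, deleting the gap from each interval that spans it would give $r(S)+r(S')\le r(S\cup S')$.

Put $u=\varphi(mh)$ and $v=\varphi((m-d)h/2)$. By~\eqref{eq:rounding} and concavity, $u<2v+\lambda m$. By~\eqref{eq:recursion},
\[
dh=M_0(u)-2M_0(v)=T(u)+2\big(M_0(u/2)-M_0(v)\big)\le T(u)+\lambda mM'(u).
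\]
To see the last inequality, note that the bracket is nonpositive if $u/2\le v$. If $u/2>v$, it is at most $(u/2-v)M'(u)$ by convexity.

Now $m=M_0(u)/h\le M(u)/h$. Since $u_0\le u\le\varphi(Nh)=O(\Lambda(n))$, formula~\eqref{eq:rates} gives $M(u)M'(u)/T(u)=O(n^{1-\theta}\log^2n)$. By the choice of $h$ and $\lambda$,
\[
k(1-2/\log n)\le dh\le T(u)\big(1+O(1/\log n)\big).
\]
As $\lambda r(S\cup S')\ge\lambda\psi(m)\ge u=cT(u)^\theta$, this proves~\eqref{eq:linked}.

\textbf{Step 4.} Apply Lemma~\ref{lem:rank}. By~\eqref{eq:linked},
\[
\beta_\xi(k)\le\exp\big(-(1-3/\log n)\lambda R(k)\big)\le\exp\big(-(1-o(1))ck^\theta\big).
\]
The cost is at most $\log2+\lambda\psi(N)$, which is $(1+o(1))\Lambda(n)$ by~\eqref{eq:cost} and~\eqref{eq:rounding}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
\emph{Part 1.} Let $\calR$ be the set of pairs of windows that give a hit. Suppose that $c_Y>0$. Two coordinates of $V_1$ at distance $k\ge w$ have covariance at most $b_Y(k-w+1)$ in absolute value. So, for any fixed $x\in[0,1]^\ell$, the variable $\cov(x,V_1)$ has mean zero and variance at most $(2w+2\sum_{k\ge1}b_Y(k))/\ell$. The same argument applies to $X$ if $c_X>0$.

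By Chebyshev's inequality, there is a sequence $v_n=\log\ell-O(1)$, not depending on the null law, with the following property. For each stream with a positive rate, and each fixed window of the other stream, a hit has probability at most $e^{-v_n}$.

Put $u=(1-2\delta)\Lambda(n)$. For large $n$, choose $J$ such that $u_0:=u/2^J\in(v_n/2,v_n]$. Then $u_0\to\infty$. Set $\eta_X=e^{-u_0c_X/c}$ and $\eta_Y=e^{-u_0c_Y/c}$. Since $\eta=e^{-u_0}\ge e^{-v_n}$, the three probability bounds of Lemma~\ref{lem:cantor} hold. The conditions on the envelopes hold with $d_j=\lceil T(2^ju_0+A')\rceil$ for a large enough constant $A'$. Uniformly in $j$, we have $d_j=(1+o(1))T(2^ju_0)$. Telescoping~\eqref{eq:recursion} gives
\[
\sum_{j=1}^J2^{J-j}T(2^ju_0)=M(u)-2^JM(u_0)\le M(u)\le(1-2\delta+o(1))n.
\]
Also $2^JL\le uL=o(n)$, because $u=O(n/\log n)$ and $L=O(\sqrt{\log n})$. Hence $m_J\le(1-\delta)n$ for large $n$, and Lemma~\ref{lem:cantor} yields
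\[
\Prob(D_n)\le2\exp\big(-u(1-2\delta-u_0^{-1}\log8)\big).
\]
Since $(1-2\delta)^2>1-4\delta$, this is at most $e^{-(1-4\delta)\Lambda(n)}$ for large $n$.

\emph{Part 2.} By the ergodic theorem, $\cov(U_1,V_1)$ converges almost surely, as $\ell\to\infty$, to the covariance in~\eqref{eq:edge}. So there is $\ell_*$ such that the event ``$t$ fails to be a hit for some $\ell\ge\ell_*$'' has probability less than $\delta^2$. By the ergodic theorem again, almost surely this event occurs for at most $\delta^2n$ times $t\in[n]$ once $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} The process $\K^\star$ is nondecreasing. Under $H_0$, Proposition~\ref{prop:oracle} gives $\E\sup_n\K_n^\star\le\sum_i2^{-i}\sum_m1/(m(m+1))\le1$.

\emph{Part 3.} The imitation cost is nonincreasing in the envelope, and $\Lambda$ is linear in $c$. For a stream with rate zero, the envelope equals one, and the cycle $1,\dots,n$ with a uniform phase has cost $\log n=o(\Lambda(n))$. Theorem~\ref{thm:imitation} therefore gives $\Gamma_{b_X}(n)+\Gamma_{b_Y}(n)\le(1+o(1))\Lambda(n)$. Now apply Proposition~\ref{prop:ceiling}. For $n=\lfloor\rho M(\log(1/\alpha))\rfloor$, we have $\Lambda(n)\sim\rho^\theta\log(1/\alpha)$. So $\Prob(\tau_\alpha\le n)\le\alpha^{1-\rho^\theta-o(1)}\to0$.

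\emph{Part 2.} Under $H_1$, the blocks $X_{1:w}$ and $Y_{1:w}$ are dependent for some $w$. Hence two indicators from the generating algebras have nonzero covariance. Taking a complement if necessary makes it positive. So the list contains tuples that satisfy~\eqref{eq:edge} with arbitrarily small $\delta_i$. For each of them, Proposition~\ref{prop:oracle} gives, almost surely for all large $n$,
\[
\log\K_n^\star\ge(1-4\delta_i)\Lambda(n)-\log(n(n+1))-i\log2.
\]
Together with Part 3, this proves the first limit. It also shows that $\tau_\alpha^\star$ is finite, and $\tau_\alpha^\star\to\infty$ as $\alpha\to0$ because each $\K^\star_n$ is finite. From $\K^\star_{\tau_\alpha^\star-1}<1/\alpha\le\K^\star_{\tau_\alpha^\star}$, we get $\Lambda(\tau_\alpha^\star)\sim\log(1/\alpha)$. Applying $M$ gives the second limit.
\end{proof}

\subsection{Proofs for Section~\ref{sec:general}}\label{app:general}

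Both tests of Section~\ref{sec:general} bet on the same event. Take scores $f,g$ with $w=1$, a number $\varepsilon\in(0,1)$, and $\ell=\lceil20\varepsilon^{-4}\log n\rceil$ in~\eqref{eq:windows}. Throughout, $n$ is large enough in terms of $\varepsilon$. Let $D_n'$ be the event that, for all distinct $s,t\in[n-\ell+1]$,
\[
\cov(U_t,V_t)\ge\varepsilon,\qquad\cov(U_s,U_t)\le\varepsilon^2,\qquad\cov(V_s,V_t)\le\varepsilon^2.
\]

\begin{lemma}\label{lem:event}
The event $D_n'$ has the following properties.
\begin{enumerate}
\item[(a)] If the pairs are i.i.d.\ and $\Cov(f(X_1),g(Y_1))\ge4\varepsilon$, then $\Prob(D_n')\ge1-2n^{-3}$.
\item[(b)] Among vectors in $[0,1]^\ell$ with pairwise $\cov$ at most $\varepsilon^2$, at most $\varepsilon^{-2}$ have $\cov$ at least $\varepsilon$ with any given $v\in[0,1]^\ell$.
\item[(c)] For each law in $H_0$, there is a set $\calR$ of pairs of windows that give hits, with two properties. First, $\sup_y\Prob((X_{1:\ell},y)\in\calR)$ and $\sup_x\Prob((x,Y_{1:\ell})\in\calR)$ are at most $n^{-1/2}$. Second, on $D'_n$, all but at most $2\varepsilon^{-2}\sqrt n$ times in $[n-\ell+1]$ are $\calR$-times.
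\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E\cov(U_t,V_t)\ge(1-1/\ell)4\varepsilon\ge2\varepsilon$. For $s\ne t$, we have $\E\cov(U_s,U_t)=-\Cov(\bar U_s,\bar U_t)\le0$, and likewise for $V$. Each statistic depends on at most $2\ell$ pairs and changes by at most $2/\ell$ when one pair changes. So each of the at most $2n^2$ conditions fails with probability at most $e^{-\varepsilon^4\ell/4}\le n^{-5}$.

(b) This is the argument behind the Johnson bound for codes. The form $\cov$ is positive semidefinite, and $\cov(v,v)\le1/4$. If there are $z$ such vectors, the Cauchy--Schwarz inequality for their sum gives $z^2\varepsilon^2\le\frac14(z/4+z^2\varepsilon^2)$. Hence $z\le\varepsilon^{-2}$.

(c) Call a fixed window of one stream \emph{heavy} if it gives a hit with a random window of the other stream with probability above $n^{-1/2}$. Let $\calR$ consist of the hits in which neither window is heavy. On $D_n'$, by (b), these probabilities sum to at most $\varepsilon^{-2}$ over the observed windows of either stream. So each stream has at most $\varepsilon^{-2}\sqrt n$ heavy windows.
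\end{proof}

Enumerate by $i\ge1$ the triples $(f,g,\varepsilon)$ of indicators from the generating algebras and rational $\varepsilon\in(0,1)$. Let $D'_{i,n}$ be the corresponding events. Each i.i.d.\ alternative satisfies the hypothesis of (a) for some $i$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For an envelope $b$, write
\[
B(k)=\frac{\log(n/b(k))}{\log n}\ge1,\qquad\sigma=\sum_{k=0}^{n-1}\frac1{B(k)}\in[1,n],\qquad\text{so that}\quad H_b(n)=\frac{n\log n}{\sigma}.
\]

\emph{Part 1.} We construct a rank function with
\begin{equation}\label{eq:goal}
r([n])\le600\,n/\sigma,\qquad R(k)\ge B(k)\quad\text{for all }k\ge1.
\end{equation}
Lemma~\ref{lem:rank} with $p=n^{-4}$ then gives $\beta_\xi(k)\le n^{-B(k)}\le b(k)$ and $\Gamma_b(n)\le2401H_b(n)$. The first assertion follows from Proposition~\ref{prop:ceiling}. If $\sigma<64$, then $r(S)=|S|$ satisfies~\eqref{eq:goal}. So assume $\sigma\ge64$.

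\textbf{Step 1: real capacities.} Choose $i_0$ with $\sigma/128<2^{i_0}\le\sigma/64$, and $J$ with $n\le2^J<2n$. Put $B_i=B(2^{i+2})$. Since $B$ is nondecreasing and at least one,
\[
\sum_{i=i_0}^J\frac{2^i}{B_i}\ge\frac14\sum_{k=2^{i_0+2}}^{n-1}\frac1{B(k)}\ge\frac{\sigma-2^{i_0+2}}4\ge\frac\sigma5.
\]
Define the continuous nondecreasing function
\[
W(u)=\sum_{i=i_0}^J\frac{2^i}{4B_i}\min\big\{(u/B_i-1)_+,\,1\big\}.
\]
For $i_0\le l\le J$, let $u_l$ solve $u_lW(u_l)=2^l$. These numbers increase with $l$ and exceed $B_{i_0}$. At $u=80n/\sigma$, discarding the terms with $B_i>u/2$ gives $W(u)\ge\frac14(\sigma/5-8n/u)=\sigma/40$. Thus $uW(u)\ge2n$, and $u_J\le80n/\sigma$.

For $l>i_0$, put
\[
s_l=2u_{l-1}-u_l=\frac{2u_{l-1}\big(W(u_l)-W(u_{l-1})\big)}{W(u_l)}\ge0.
\]
The term of $W$ with index $i'$ increases only on $[B_{i'},2B_{i'}]$, so it contributes at most $2^{i'-1}$ to $\int v\,dW(v)$. Therefore, for $i_0\le i<j\le J$,
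\begin{equation}\label{eq:slack}
u_j\le B_i\quad\Longrightarrow\quad
\sum_{l=i+1}^js_l\le\frac2{W(u_i)}\int_0^{u_j}v\,dW(v)\le\frac{2^i}{W(u_i)}=u_i.
\end{equation}

\textbf{Step 2: the rank function.} Define integers $a_{i_0}=\lceil u_{i_0}\rceil$ and $a_l=2a_{l-1}-\lfloor s_l\rfloor$. By induction, $a_l-u_l$ is nondecreasing and lies in $[0,2^{l-i_0+1}-1]$. So $a_l$ is nondecreasing, and $a_J\le80n/\sigma+512n/\sigma$.

Consider the dyadic blocks of $[2^J]$, where a block of level $l$ has length $2^l$. For a block $I$ of level $i_0$, let $r_I(S)=a_{i_0}\ind{S\cap I\ne\emptyset}$. For a block $I$ of level $l>i_0$ with halves $I',I''$, let
\[
r_I(S)=\min\{a_l,\ r_{I'}(S)+r_{I''}(S)\}.
\]
Sums and truncations preserve the class of nondecreasing submodular functions. Hence $r=r_{[2^J]}$, restricted to $[n]$, is a rank function, and $r([n])\le a_J\le600n/\sigma$. Since $a_l$ is nondecreasing, $r\ge r_I$ for every block $I$.

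\textbf{Step 3: linked pairs.} Let $(S,S')$ be $k$-linked. If $k<2^{i_0+1}$, then $r(S\cup S')\ge a_{i_0}\ge B_{i_0}\ge B(k)$. Otherwise, choose $i\ge i_0$ with $2^{i+1}\le k<2^{i+2}$. The gap between $S$ and $S'$ contains a block $I_i$ of level $i$. Let $I_l$ be its ancestor of level $l$. Every block that meets both $S$ and $S'$ is one of these ancestors.

Since $r$ is not additive on the pair, truncation must occur for $S\cup S'$ at some ancestor $I_j$. That is, the sum of the ranks of its two halves exceeds $a_j$. On the other hand, $r_{I_i}(S\cup S')=0$. By induction on the level, that sum is at most $a_j-a_i+\sum_{l=i+1}^j\lfloor s_l\rfloor$. Hence $\sum_{l=i+1}^js_l>a_i\ge u_i$, and~\eqref{eq:slack} forces $u_j>B_i$. We conclude that
\[
r(S\cup S')\ge r_{I_j}(S\cup S')=a_j>B_i\ge B(k),
\]
which proves~\eqref{eq:goal}.

For the second assertion, let $Z_n$ be the likelihood ratio of the alternative with respect to the i.i.d.\ product of its marginals, which lies in $H_0$. Under the alternative, $\E[\K_n/Z_n]\le1$. By Markov's inequality and the Borel--Cantelli lemma, $\K_n\le n^2Z_n$ eventually. Also $n^{-1}\log Z_n$ converges almost surely to the mutual information. Thus $\log\K_n\le O(n)$, and the first assertion gives the other half of the minimum in $G$.

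\emph{Part 2.} Take $b=b_Y$. Apply Lemma~\ref{lem:cantor} with the set $\calR$ of Lemma~\ref{lem:event}(c), and with $L=\ell$, $\eta_X=1$, $\eta_Y=n^{-1/2}$ and $\delta=1/4$. Let $J$ be the largest nonnegative integer with $2^J(\ell+2\sigma)\le3n/4$, or zero if there is none. In either case $2^J\ge3n/(8(\ell+2\sigma))$.

If $J=0$, then $m_0=\ell\le3n/4$. If $J\ge1$, let $d_j$ be the number of $k\ge0$ with $B(k)<2^j$. All such $k$ are less than $n$, because $B(n-1)\ge n/\sigma\ge2^J$. We have $b(d_j)\le n^{1-2^j}\le\eta_Y^{2^j}$, and
\[
\sum_{j=1}^J2^{-j}d_j\le\sum_{k=0}^{n-1}\ \sum_{j:\,2^j>B(k)}2^{-j}\le2\sigma.
\]
Hence $m_J\le3n/4$ again. Uniformly over $H_0$, for large $n$,
\[
\Prob(D'_n)\le2(8n^{-1/4})^{2^J}\le n^{-2^J/5}\le\exp\big(-\kappa\,(n\wedge H_{b_Y}(n))\big),
\]
where $\kappa>0$ depends only on $\varepsilon$. Exchanging the streams gives the same bound with $H_{b_X}$. So there are $\kappa_i>0$ and $n_i\ge2$ with $\Prob(D'_{i,n})\le e^{-\kappa_iG(n)}$ under $H_0$ for $n\ge n_i$. Define
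\[
\K_n=\sum_{i=1}^n2^{-i}\sum_{j:\,n_i\le2^j\le n}\frac{e^{\kappa_iG(2^j)}}{j(j+1)}\,\mathbf 1_{D'_{i,2^j}}.
\]
This process is nondecreasing and its limit has null mean at most one, so it is an e-process.

Under an i.i.d.\ alternative, Lemma~\ref{lem:event}(a) and the Borel--Cantelli lemma give an $i$ for which $D'_{i,2^j}$ holds for all large $j$. From the definition of $G$, we have $G(n)\ge\log n$, and $G(n)\le4G(2^j)$ when $2\le2^j\le n<2^{j+1}$. Therefore $\liminf_n\log\K_n/G(n)\ge\kappa_i/4$.

Finally, the two parts show that exponential growth is possible exactly when $(H_{b_X}(n)+H_{b_Y}(n))/n$ is bounded away from zero. This is the stated criterion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Part 1.} For an envelope $b$, let $F=[2n]$ with probability $p=b(2n)/(8n)$, and $F=\emptyset$ otherwise. Then $\zeta_F\le2p$, and $\zeta_F(k)=0$ for $k\ge2n$. Lemma~\ref{lem:stationary}, with $2n$ in place of $n$, gives a process $\xi$ with $\beta_\xi\le b$. By stationarity,
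\[
\Prob\big(\xi_{1:n}=(a+1,\dots,a+n)\big)\ge b(2n)/(16n),\qquad a\in[n].
\]
Fix $(x_{1:2n},y_{1:2n})$. Build a null law from two such processes, as in the proof of Proposition~\ref{prop:ceiling}. Let $\phi$ be the conditional probability of $\{\tau\le n\}$ given the first $n$ pairs. The displayed events are disjoint for different $a$, so
\[
\alpha\ge\frac{b_X(2n)\,b_Y(2n)}{256\,n^2}\sum_{a=1}^n\phi(x_{a+1:a+n},\,y_{a+1:a+n}).
\]
Integrate over $(x,y)$ drawn from the given stationary law. Each term of the sum has mean $\Prob(\tau\le n)$. Since $b_X(2n)b_Y(2n)\ge(2n)^{1-\gamma}$, the claim follows.

\emph{Part 2.} We first show that, uniformly over $H_0$ and for large $n$,
\begin{equation}\label{eq:polybound}
\Prob(D_n')\le Cn^{-\gamma},\qquad C=C(\varepsilon,A,\gamma).
\end{equation}
Let $q=\lceil2\gamma\rceil$ and $Q=\lfloor n/(4q)\rfloor$, so that $\ell\le Q$ for large $n$. Take $\calR$ from Lemma~\ref{lem:event}(c), and write $X^{(t)}=X_{t:t+\ell-1}$ and $Y^{(t)}=Y_{t:t+\ell-1}$. For $a\in[Q]$, let $E_a$ be the event that $a+4Qj$ is an $\calR$-time for all $0\le j<q$. Let $O$ be the event that $U_1,\dots,U_Q$ have pairwise $\cov$ at most $\varepsilon^2$.

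On $D_n'$, the event $O$ holds, and so do at least $Q/2$ of the events $E_a$. Hence $\Prob(D_n')\le(2/Q)\sum_a\Prob(O\cap E_a)$. Since $Y$ is stationary and independent of $X$, we may shift it separately in each term. This gives $\sum_a\Prob(O\cap E_a)=\E\Phi$, where
\[
\Phi=\mathbf 1_O\sum_{a=1}^Q\prod_{j=0}^{q-1}\ind{(X^{(a+4Qj)},Y^{(1+4Qj)})\in\calR}.
\]
Lemma~\ref{lem:event}(b), applied to the factor $j=0$, shows that $\Phi\le\varepsilon^{-2}$.

The variable $\Phi$ depends on each stream through $q$ segments of length $2Q$ that are more than $2Q$ apart. Let $\mu$ and $\nu$ be the joint laws of these segments for $X$ and for $Y$. Let $\mu^*$ and $\nu^*$ be the products of their marginals. Then $\mu\le\mu^*+\mu'$ and $\nu\le\nu^*+\nu'$, where $\mu'$ and $\nu'$ have masses at most $1\wedge qb_X(2Q)$ and $1\wedge qb_Y(2Q)$. Therefore
\[
\mu\otimes\nu\le\mu\otimes\nu^*+\mu^*\otimes\nu'+\mu'\otimes\nu'.
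\]
If one stream is fixed and the other has independent segments, the mean of $\Phi$ is at most $Qn^{-q/2}$ by Lemma~\ref{lem:event}(c). Consequently,
\[
\Prob(D_n')\le\frac2Q\Big(2Qn^{-q/2}+\varepsilon^{-2}q^2\,b_X(2Q)\,b_Y(2Q)\Big),
\]
which proves~\eqref{eq:polybound}.

Let $C_i$ and $n_i$ be the constant and the threshold in~\eqref{eq:polybound} for the $i$-th triple. Put $N_i=n_i\vee\lceil(2^{i+1}C_i/\alpha)^{1/\gamma}\rceil$. Let $\tau_\alpha$ be the first time of the form $n=2^jN_i$, with $i\ge1$ and $j\ge0$, at which $D'_{i,n}$ holds. Since $\gamma\ge1$, the level is at most $\sum_i2C_iN_i^{-\gamma}\le\alpha$. Under an i.i.d.\ alternative, choose $i$ as in Lemma~\ref{lem:event}(a). Then
\[
\E\tau_\alpha\le N_i+\sum_{j\ge0}2^{j+1}N_i\cdot2(2^jN_i)^{-3}\le N_i+6\le C_P\,\alpha^{-1/\gamma}.\qedhere
\]
\end{proof}

\end{document}
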